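\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\St}{\mathrm{St}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Randomized Cayley retraction]{Almost Sure Convergence of Conjugate Gradient and Limited-Memory BFGS Methods over the Stiefel Manifold with a Randomized Cayley Retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
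We prove that an arbitrarily small random perturbation of the Cayley retraction, drawn afresh at each iteration and independently of the cost, makes several classical methods globally convergent over the Stiefel manifold. No convexity, restart or skipped update is needed. For every cost with a Lipschitz gradient, the Polak--Ribi\`ere--Polyak, Hestenes--Stiefel, Liu--Storey and Hager--Zhang conjugate gradient methods, truncated or not, satisfy $\liminf_n\|\grad f(U_n)\|=0$ almost surely under strong Wolfe line searches and sufficient descent. With high probability they reach an $\epsilon$-stationary point in $\widetilde O(\epsilon^{-4})$ iterations, with polynomial dependence on the dimension and on the inverse size of the perturbation. For $C^2$ costs the almost sure convergence extends to the limited-memory BFGS method. The perturbation cannot be omitted: on $\St(p,N)$ with $N\ge p+2$, and for Armijo constants below $3/38$, we construct a smooth cost on which all of these conjugate gradient methods can fail with the unperturbed retraction.
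\end{abstract}

\maketitle

\section{Introduction}

For integers $1\le p\le N$, let $\St(p,N):=\{U\in\R^{N\times p}\mid U^\TT U=I_p\}$ be the Stiefel manifold. We study the following problem.

\begin{problem}\label{prob}
Let $f:\R^{N\times p}\to\R$ be differentiable, and let $L>0$ satisfy
\[
(U,U'\in\St(p,N))\quad \|\nabla f(U)\|\le L,\qquad \|\nabla f(U)-\nabla f(U')\|\le L\|U-U'\|.
\]
For a given $\epsilon>0$, find $U\in\St(p,N)$ whose Riemannian gradient satisfies $\|\grad f(U)\|<\epsilon$.
\end{problem}

Eigenvalue computations, Procrustes problems and joint diagonalization all lead to Problem~\ref{prob}. The usual solvers follow the \emph{retraction-based strategy}~\cite{AMS}: they search along curves supplied by a retraction, and they carry past information along by a vector transport. Among the most widely used are the conjugate gradient methods (CGM) of Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS), Liu--Storey (LS) and Hager--Zhang (HZ), and the limited-memory BFGS method (L-BFGS).

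The convergence theory for nonconvex costs largely concerns other methods. Under Wolfe-type line searches it covers the Fletcher--Reeves and Dai--Yuan methods and hybrids dominated by them~\cite{RW,SI,SaI,Sato}. The Riemannian HZ method is known to converge for strongly convex costs~\cite{SSI}, but a compact manifold carries no such cost. Riemannian quasi-Newton methods are analyzed under convexity~\cite{RW,HGA}, or with a rule that skips updates~\cite{HAG}. Even in Euclidean space, PRP and HS can cycle under exact line searches~\cite{Powell84}. Gilbert and Nocedal~\cite{GN} repaired them by truncating the CGM parameter at zero, which gives the methods PRP+ and HS+.

Kume and Yamada~\cite{KY} point out that no global convergence result for general costs has been reported for the retraction-based HS+ and HZ methods. Their \emph{adaptive localized Cayley parametrization} (ALCP) avoids the difficulty. It runs a Euclidean algorithm in a Cayley chart, and it changes the chart and restarts the algorithm when the iterate leaves a bounded set. The resulting theorem applies to their \emph{Type~A algorithms}, which by definition already converge on nonconvex Euclidean problems whenever their iterates are bounded.

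The ALCP strategy treats the parametrization as a design variable. This suggests the following question.
\begin{quote}
\emph{Can the choice of parametrization alone make these methods globally convergent, without restarts and without any change to their update formulas?}
\end{quote}

We answer it affirmatively with a \emph{randomized Cayley retraction}. At each iteration the Cayley retraction is perturbed, at second order, by an independent random matrix of norm at most $\sigma$. Here $\sigma\in(0,1/2]$ is fixed and may be arbitrarily small. The line search may return any strong Wolfe step, even one chosen adversarially after the perturbation is seen. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item For every $f$ in Problem~\ref{prob}, the PRP, HS, LS and HZ methods, their truncations, and the three-term variants in Example~\ref{ex:cgm} converge almost surely in the sense $\liminf_n\|\grad f(U_n)\|=0$. As in~\cite{GN}, the directions must satisfy a sufficient descent condition, which a sufficiently accurate line search can always enforce. With high probability, Problem~\ref{prob} is solved in $\widetilde O(N^2p^4\sigma^{-2}\epsilon^{-4})$ iterations. The bound is $\widetilde O(Np\,\sigma^{-1}\epsilon^{-3})$ if the cost is monotone along each step (Theorem~\ref{thm:B}).
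\item For $C^2$ costs, almost sure convergence holds for a class of finite-memory methods that contains L-BFGS with any memory size. The whole sequence of gradients tends to zero if, in addition, the steps are monotone or the stationary set has codimension at least two (Theorem~\ref{thm:C}).
\item For $\sigma=0$, $N\ge p+2$ and an Armijo constant below $3/38$, all the CGM in (i), including HS+ and HZ, can fail on a $C^\infty$ cost (Theorem~\ref{thm:counter}).
\end{enumerate}
Note that (i) includes the untruncated PRP and HS methods, which are not globally convergent along straight lines in Euclidean space.

Both positive results rest on Theorem~\ref{thm:key}. A long Wolfe step that barely decreases the cost ends where the search curve is almost tangent to the level set on which it started. We show that a random curve rarely has such a tangency away from stationary points, uniformly over all starting points and directions.

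Our iteration bounds are guarantees for the classical formulas as they stand. They do not improve on the $O(\epsilon^{-2})$ bound of gradient descent, and full-memory BFGS is not covered.

\medskip
\textbf{Notation.}
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. The tangent space of $\St(p,N)$ at $U$ is $T_U$, the orthogonal projection onto it is $P_U$, and $\grad f(U):=P_U\nabla f(U)$. We write $\mathrm{Skew}(X):=(X-X^\TT)/2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the algorithmic constants $c_1,c_2,c_3,\kappa$ introduced below, and never on $N,p,f$ or $\sigma$. The symbol $\widetilde O$ hides logarithms and the dependence on $L$ and on the initial optimality gap.

\section{Preliminaries}

\subsection{Cayley transform-based retraction}

A retraction is a smooth family of maps $R_U:T_U\to\St(p,N)$ with $R_U(0)=U$ and $\mathrm DR_U(0)=\mathrm{id}$. For $D\in T_U$, put
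\[
A_U(D):=\mathrm{Skew}\big((I-\tfrac12UU^\TT)DU^\TT\big).
\]
This skew-symmetric matrix has rank at most $2p$, and it satisfies $\|A_U(D)\|\le\|D\|$ and $2A_U(D)U=D$. The Cayley retraction~\cite{WY} is
\begin{equation}\label{eq:cay}
R^{\rm Cay}_U(D):=(I-A)^{-1}(I+A)U=\big(2(I-A)^{-1}-I\big)U,\qquad A=A_U(D).
\end{equation}
Up to a linear change of variables, it is the Cayley chart of~\cite{KY} centered at $U$.

We also use the polar factor $\Pi(X):=X(X^\TT X)^{-1/2}$ on the compact tube
\[
\mathcal T:=\{X\in\R^{N\times p}\mid \operatorname{dist}(X,\St(p,N))\le1/2\},
\]
and we set $\bar f:=f\circ\Pi$.

\subsection{Line searches and conjugate gradient methods}

Let $R$ be a retraction, let $G:=\grad f(U)$, and let $D\in T_U$ be a descent direction, i.e., $\ip GD<0$. Define
\begin{equation}\label{eq:psi}
(t\ge0)\quad \psi(t):=f\big(R_U(tD/\|D\|)\big)-f(U),\qquad \varsigma:=-\psi'(0)=-\frac{\ip GD}{\|D\|}>0.
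\end{equation}
Fix $0<c_1<c_2<1$. A number $t>0$ is a \emph{strong Wolfe step} if $\psi(t)\le-c_1t\varsigma$ and $|\psi'(t)|\le c_2\varsigma$. To include exact line searches, we allow a slightly larger set of steps.

\begin{definition}[Admissible step]\label{def:adm}
A step $t>0$ is \emph{admissible} if there is a strong Wolfe step $t'$ such that
\[
\psi(t)\le\psi(t'),\qquad |\psi'(t)|\le c_2\varsigma\min\{1,t'/t\}.
\]
It is \emph{monotone} if, in addition, $\psi$ is nonincreasing on $[0,t]$.
\end{definition}

Every strong Wolfe step is admissible, and so is every global minimizer of $\psi$.

\begin{example}[CGM along the retraction-based strategy, cf.~\cite{Sato,SSI}]\label{ex:cgm}
Let $U_{n+1}=R_{U_n}(t_nD_n/\|D_n\|)$ and $G_n:=\grad f(U_n)$. The previous direction is transported by the differentiated retraction, and the previous gradient by projection:
\[
V_n:=\mathrm DR_{U_n}(t_nD_n/\|D_n\|)[D_n],\qquad Y_n:=G_{n+1}-P_{U_{n+1}}G_n.
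\]
Thus $\ip{G_{n+1}}{V_n}=\|D_n\|\psi_n'(t_n)$. The CGM uses
\[
D_0=-G_0,\qquad D_{n+1}=-G_{n+1}+\beta_nV_n.
\]
The PRP, LS and HS parameters are $\beta_n=\ip{G_{n+1}}{Y_n}/q_n$ with, respectively,
\[
q_n^{\rm PRP}=\|G_n\|^2,\qquad q_n^{\rm LS}=-\ip{G_n}{D_n},\qquad q_n^{\rm HS}=\ip{G_{n+1}}{V_n}-\ip{G_n}{D_n}.
\]
The HZ parameter~\cite{HZ} is
\[
\beta_n^{\rm HZ}=\beta_n^{\rm HS}-2\|Y_n\|^2\ip{G_{n+1}}{V_n}/(q_n^{\rm HS})^2.
\]
A \emph{truncation} replaces $\beta_n$ by its maximum with some nonpositive number. The \emph{three-term variants} of PRP, LS and HS (see~\cite{ZZL}) subtract $\ip{G_{n+1}}{V_n}Y_n/q_n$ from $D_{n+1}$.

We always require, for a fixed $c_3\in(0,7/8]$, the \emph{sufficient descent condition}
\begin{equation}\label{eq:sd}
\ip{G_n}{D_n}\le-c_3\|G_n\|^2.
\end{equation}
The three-term variants satisfy $\ip{G_n}{D_n}=-\|G_n\|^2$ identically. HZ and its truncations also satisfy~\eqref{eq:sd} automatically, because $\ip GYw-2\|Y\|^2w^2\le\|G\|^2/8$ for all $w\in\R$. For the other methods, \eqref{eq:sd} is part of the acceptance test of the line search, as in~\cite{GN} (see Remark~\ref{rem:exist}).
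\end{example}

\section{Optimization over the Stiefel manifold with the randomized Cayley retraction}

\subsection{Randomized Cayley retraction strategy}

Let $\chi(t):=t^2/(1+t^2)$. For $Z\in\R^{N\times p}$ with $\|Z\|\le1/2$, define
\begin{equation}\label{eq:RZ}
(D\in T_U)\quad R^Z_U(D):=\Pi\big(R^{\rm Cay}_U(D)+\chi(\|D\|)Z\big).
\end{equation}
The function $D\mapsto\chi(\|D\|)$ is smooth and vanishes to second order at $0$. Hence every $R^Z$ is a retraction, and $R^0=R^{\rm Cay}$. Like~\eqref{eq:cay}, it can be evaluated in $O(Np^2)$ operations. From now on, $\psi$ in~\eqref{eq:psi} is formed with $R=R^Z$.

\begin{algo}[Randomized Cayley retraction strategy]\label{alg}
Fix $\sigma\in(0,1/2]$ and $U_0\in\St(p,N)$. For $n=0,1,\dots$, as long as $G_n:=\grad f(U_n)\ne0$:
\begin{enumerate}[label=\arabic*.]
\item Compute a descent direction $D_n\in T_{U_n}$ by the chosen method.
\item Draw $Z_n$ uniformly from $\{Z\in\R^{N\times p}\mid\|Z\|\le\sigma\}$, independently of the past.
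\item Choose any admissible step $t_n$ for the retraction $R^{Z_n}$.
\item Set $U_{n+1}:=R^{Z_n}_{U_n}(t_nD_n/\|D_n\|)$.
\end{enumerate}
\end{algo}

The step $t_n$ may depend in any measurable way on $f$, on the past and on $Z_n$. If the algorithm stops, we put $G_n:=0$ for all later $n$. We write
\[
\Delta:=f(U_0)-\min_{\St(p,N)}f,\qquad T_\epsilon:=\inf\{n\mid\|G_n\|<\epsilon\}.
\]

The next lemma collects the deterministic estimates that we need. It is proved in Appendix~\ref{app}. For a nonzero $D\in T_U$, let
\[
X(t):=R^{\rm Cay}_U(tD/\|D\|)+\chi(t)Z\in\mathcal T,
\]
so that $\psi(t)=\bar f(X(t))-f(U)$.

\begin{lemma}\label{lem:basic}
For $f$ in Problem~\ref{prob} and $\|Z\|\le1/2$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item On $\mathcal T$ we have $\frac23\|\grad f(\Pi(X))\|\le\|\nabla\bar f(X)\|\le CL$. With respect to the length of paths in $\mathcal T$, the map $\Pi$ is $C$-Lipschitz and $\nabla\bar f$ is $CL$-Lipschitz. On $\St(p,N)$ we have $\nabla\bar f=\grad f$.
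\item The derivatives of orders $1,2,3$ of $X(\cdot)$ and of $R^Z_U$ are bounded by $C$. The maps $\psi'$ and $\nabla(f\circ R^Z_U)$ are $CL$-Lipschitz, and
\[
\|\grad f(R^Z_U(D))-\grad f(U)\|\le CL\min\{\|D\|,1\}.
\]
\item Let $\lambda$ run over the number $1$ and the nonzero singular values of $A_U(D/\|D\|)$, a list with at most $2p+1$ entries. Put $a_\lambda(t):=\min\{t\lambda,(t\lambda)^{-1}\}$ and $a:=\sum_\lambda a_\lambda$. Then
\[
(t>0)\quad \|tX'(t)\|+\|t^2X''(t)\|\le Ca(t).
\]
\end{enumerate}
\end{lemma}

By (b), a strong Wolfe step $t'$ satisfies $(1-c_2)\varsigma\le CLt'$. An admissible step $t$ has $|\psi(t)|\ge c_1t'\varsigma$ for such a $t'$, and hence
\begin{equation}\label{eq:adm}
\varsigma^2\le CL|\psi(t)|,\qquad |\psi'(t)|\le c_2\varsigma,\qquad t|\psi'(t)|\le C|\psi(t)|.
\end{equation}
The first inequality is Zoutendijk's classical estimate (see~\cite{NW}).

\begin{remark}[Existence of suitable steps]\label{rem:exist}
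Since $\psi$ is bounded, there is a first $t'$ with $\psi'(t')=-c_2\varsigma$, and it is a strong Wolfe step. We distinguish two cases.

If $\psi'$ has a zero, its first zero is a monotone admissible step. For the CGM it gives $\ip{G_{n+1}}{D_{n+1}}=-\|G_{n+1}\|^2$.

Otherwise $\psi$ is decreasing. By Lemma~\ref{lem:basic}(c), $t\psi'(t)\to0$ and $V_n\to0$ as $t\to\infty$. Hence all large $t$ are monotone admissible steps. For PRP, LS, HS and their truncations, these steps give
\[
|\beta_n\ip{G_{n+1}}{V_n}|\le\|G_{n+1}\|^2\|Y_n\|\|V_n\|/q_n\le(1-c_3)\|G_{n+1}\|^2,
\]
because $\|Y_n\|\le2L$ and $q_n$ is bounded below independently of $t$.

Thus there is always a monotone admissible step with
\begin{equation}\label{eq:two}
c_3\|G_{n+1}\|^2\le-\ip{G_{n+1}}{D_{n+1}}\le2\|G_{n+1}\|^2.
\end{equation}
\end{remark}

\subsection{Probability of a long step with a small decrease}

We first bound the volume of a thin layer around the regular part of a level set.

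\begin{lemma}\label{lem:layer}
Let $\mathcal B\subset\R^\nu$ be a closed ball of radius $r$, let $J$ have an $M$-Lipschitz gradient on $\mathcal B$, and let $x$ be uniform in $\mathcal B$. For $\delta,\gamma>0$,
\[
\PP\big(|J(x)|\le\delta,\ \|\nabla J(x)\|\ge\gamma\big)\le\frac{\nu\delta}{\gamma}\Big(\frac1r+\frac M\gamma\Big).
\]
\end{lemma}

\begin{proof}
The field $\xi:=\nabla J/\max\{\|\nabla J\|,\gamma\}$ is the projection of $\nabla J/\gamma$ onto the unit ball. Hence $\|\xi\|\le1$, the field is $(M/\gamma)$-Lipschitz, and $|\operatorname{div}\xi|\le\nu M/\gamma$ almost everywhere.

Let $\widehat J:=\max\{-\delta,\min\{J,\delta\}\}$. Almost everywhere, $\ip{\nabla\widehat J}{\xi}$ is nonnegative, and it is at least $\gamma$ on the event in question. The divergence theorem for Lipschitz fields gives
\[
\int_{\mathcal B}\ip{\nabla\widehat J}{\xi}
=\int_{\partial\mathcal B}\widehat J\ip{\xi}{\mathrm n}-\int_{\mathcal B}\widehat J\operatorname{div}\xi
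\le\delta\Big(\frac\nu r+\frac{\nu M}\gamma\Big)\operatorname{vol}(\mathcal B).\qedhere
\]
\end{proof}

We say that $f$ has a \emph{thin stationary set} if $\{U\mid\grad f(U)=0\}$ is contained in finitely many compact submanifolds of $\St(p,N)$ of codimension at least two. This holds for Morse functions when $\dim\St(p,N)\ge2$. It also holds for the eigenbasis cost $-\mathrm{Tr}(U^\TT BU)$ when the symmetric matrix $B$ has simple eigenvalues and $p(N-p)\ge2$.

\begin{theorem}[Long steps are rarely unproductive]\label{thm:key}
There is a constant $c_0\in(0,1]$ with the following property. Let $f$ be as in Problem~\ref{prob}, let $D\in T_U$ be a descent direction, and let $Z$ be uniform in the ball of radius $\sigma\in(0,1/2]$. Let $0<\gamma\le L$, $0<\tau\le c_0\gamma/L$ and $\delta>0$. Call $t$ \emph{bad} if it is admissible, $t\ge\tau$ and $|\psi(t)|\le\delta$.
\begin{enumerate}[label=(\alph*)]
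\item The probability that some bad step ends at a point with $\|\grad f\|\ge\gamma$ is at most
\[
C\,\frac{Np^2\sqrt{L\delta}}{\sigma\tau\gamma}.
\]
\item If $\|\grad f(U)\|\ge\gamma$, the probability that some monotone bad step exists is at most $CNp\,\delta/(\sigma\tau^2\gamma)$.
\item If $f$ has a thin stationary set, the probability that some bad step exists tends to $0$ as $\delta\to0$, uniformly in $U$ and $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $h:=\sqrt{\delta/L}$. The asserted bound is at least $Ch/\tau$. We may therefore assume that $h/\tau$ is smaller than any prescribed constant, and then so is $Lh/\gamma$.

We construct a finite set $\mathcal G\subset[\tau,\infty)$, \emph{independent of $Z$}, such that a bad step $t$ as in (a) forces
\begin{equation}\label{eq:grid}
|\psi(s)|\le C\delta\quad\text{and}\quad\|\nabla\bar f(X(s))\|\ge\gamma/2\qquad\text{for some }s\in\mathcal G.
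\end{equation}
Note that $\|\nabla\bar f(X(t))\|\ge2\gamma/3$ by Lemma~\ref{lem:basic}(a).

\emph{Case 1: $t\le1$.} Let $\mathcal G_1:=\{\tau+jh\mid j=0,1,\dots\}\cap[\tau,1]$, and take $s\in\mathcal G_1$ with $|s-t|\le h$. By~\eqref{eq:adm}, $|\psi'(t)|\le C\sqrt{L\delta}=CLh$. Lemma~\ref{lem:basic} now gives
\[
|\psi(s)|\le\delta+CLh^2\le C\delta,\qquad \|\nabla\bar f(X(s))\|\ge2\gamma/3-CLh\ge\gamma/2.
\]

\emph{Case 2: $t\ge1$.} We reparametrize this unbounded part of the curve over a bounded interval. With the notation of Lemma~\ref{lem:basic}(c), set
\[
b:=\sum_\lambda\sqrt{a_\lambda},\qquad \theta(t):=\int_1^t\frac{b(s)}s\,ds.
\]
These functions do not depend on $Z$. We have $a\le\min\{b,b^2\}$, and $|tb'|\le b/2$ almost everywhere. Since $\int_0^\infty\sqrt{a_\lambda(s)}\,ds/s=4$, the map $\theta$ takes $[1,\infty)$ onto an interval $[0,\Theta)$ with $\Theta\le4(2p+1)$.

Denote $d/d\theta$ by a dot. Then
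\[
\dot X=\frac{tX'}b,\qquad \ddot X=\frac{tX'+t^2X''-(tb'/b)\,tX'}{b^2}\quad\text{a.e.}
\]
Lemma~\ref{lem:basic}(c) yields $\|\dot X\|\le C\min\{1,b\}$ and $\|\ddot X\|\le C$. Hence $\dot\psi$ is $CL$-Lipschitz in $\theta$, and $|\dot\psi|\le CLb$. At the bad step, \eqref{eq:adm} also gives $|\dot\psi|=t|\psi'(t)|/b\le C\delta/b$. Multiplying the two bounds, we obtain
\[
|\dot\psi|\le C\sqrt{L\delta}=CLh\quad\text{at the bad step}.
\]
Let $\mathcal G_2$ consist of the points $s\ge1$ with $\theta(s)\in\{0,h,2h,\dots\}$, so that $|\mathcal G_2|\le Cp/h$. The argument of Case~1, applied in the variable $\theta$, gives~\eqref{eq:grid} with some $s\in\mathcal G_2$.

Now let $\mathcal G:=\mathcal G_1\cup\mathcal G_2$. For fixed $s\in\mathcal G$, the point $X(s)$ is uniform in a ball contained in $\mathcal T$, of radius
\[
r_s=\sigma\chi(s)\ge\tfrac\sigma2\min\{s,1\}^2.
\]
Apply Lemma~\ref{lem:layer} with $J=\bar f-f(U)$ and $\nu=Np$. The probability of~\eqref{eq:grid} is at most
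\[
\frac{CNp\,\delta}\gamma\sum_{s\in\mathcal G}\Big(\frac1{r_s}+\frac L\gamma\Big).
\]
We have $\sum_{s\in\mathcal G_1}s^{-2}\le\tau^{-2}+(h\tau)^{-1}\le2/(h\tau)$, as well as $|\mathcal G|\le Cp/h$ and $L/\gamma\le1/\tau$. The sum is therefore at most $Cp/(\sigma h\tau)$. Since $\delta/h=\sqrt{L\delta}$, this proves (a).

(b) A monotone bad step forces $|\psi(\tau)|\le\delta$. Moreover, $\|\nabla\bar f(X(\tau))\|\ge\gamma-CL\tau\ge\gamma/2$ if $c_0$ is small. Apply Lemma~\ref{lem:layer} at the single point $s=\tau$.

(c) Fix $\varrho>0$. For small $\rho>0$, let $\mathcal N_\rho$ be the set of all $X\in\mathcal T$ such that $\Pi(X)$ is within distance $\rho$ of the stationary set. Since $\Pi$ is a submersion and $\mathcal T$ is compact, $\operatorname{vol}(\mathcal N_\rho)=O(\rho^2)$.

Form the set $\mathcal G$ above with $\rho$ in place of $h$. If $X(t)\in\mathcal N_\rho$ for some $t\ge\tau$, then $X(s)\in\mathcal N_{C\rho}$ for some $s\in\mathcal G$. There are $O(1/\rho)$ such points $s$, and each $X(s)$ is uniform in a ball of radius at least $\sigma\tau^2/2$. This event therefore has probability $O(\rho)$, uniformly in $U$ and $D$. Fix $\rho$ so that the probability is at most $\varrho$.

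By compactness, $\|\grad f\circ\Pi\|\ge\gamma'$ on $\mathcal T\setminus\mathcal N_\rho$ for some $\gamma'\in(0,L]$. Apply (a) with $\gamma'$ and $\min\{\tau,c_0\gamma'/L\}$ in place of $\gamma$ and $\tau$. For all small $\delta$, a bad step then exists with probability at most $2\varrho$.
\end{proof}

\subsection{Convergence analysis for conjugate gradient methods}

The following class is a quantitative form of Property~$(*)$ of Gilbert and Nocedal~\cite{GN}. Unlike their convergence theorem, ours needs no sign condition on $\beta_n$.

\begin{definition}[Type B algorithm]\label{def:B}
Put
\[
r_n:=\frac{\|D_n\|}{\|G_n\|},\qquad \eta_n:=\frac{L\min\{t_n,1\}}{\min\{\|G_n\|,\|G_{n+1}\|\}}.
\]
A method incorporated in Algorithm~\ref{alg} is of \emph{Type B} if $D_0=-G_0$, condition~\eqref{eq:sd} holds, and there is a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:B}
r_{n+1}\le\kappa\big(1+(\eta_n+\eta_n^2)r_n\big)\qquad\text{whenever }G_{n+1}\ne0.
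\end{equation}
\end{definition}

\begin{example}\label{ex:B}
All methods in Example~\ref{ex:cgm} are of Type B, with $\kappa$ depending only on $c_2$ and $c_3$. Indeed, Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:VY}
\|V_n\|\le C\|D_n\|,\qquad \|Y_n\|\le\|G_{n+1}-G_n\|\le CL\min\{t_n,1\}.
\end{equation}
By~\eqref{eq:adm} and~\eqref{eq:sd}, each of the three denominators satisfies $q_n\ge(1-c_2)c_3\|G_n\|^2$. Hence, for PRP, LS and HS, both $\beta_nV_n$ and the three-term correction have norm at most
\[
\|G_{n+1}\|\|Y_n\|\|V_n\|/q_n\le C\eta_nr_n\|G_{n+1}\|.
\]
Moreover, $|\ip{G_{n+1}}{V_n}|\le\frac{c_2}{1-c_2}q_n^{\rm HS}$. The additional HZ term thus contributes at most
\[
C\|Y_n\|^2\|V_n\|/\|G_n\|^2\le C\eta_n^2r_n\|G_{n+1}\|.
\]
Finally, truncation does not increase $|\beta_n|$.
\end{example}

\begin{theorem}[Algorithm~\ref{alg} incorporating Type B algorithms]\label{thm:B}
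Let $f$ be as in Problem~\ref{prob}, let $\sigma\in(0,1/2]$, and let Algorithm~\ref{alg} incorporate a Type B algorithm. Then
\[
\liminf_{n\to\infty}\|G_n\|=0\quad\text{almost surely}.
\]
More precisely, let $0<\epsilon\le L$, $\zeta\in(0,1)$ and $\ell:=1+\log(L/\epsilon)$. With probability at least $1-\zeta$,
\begin{equation}\label{eq:T4}
T_\epsilon\le C\,\frac{N^2p^4L^3\Delta\,\ell^3}{\sigma^2\epsilon^4}+C\ell\log\frac e\zeta.
\end{equation}
If the line search always returns monotone steps, the first term can be replaced by $CNpL^2\Delta\,\ell^2/(\sigma\epsilon^3)$.
\end{theorem}

\begin{proof}
Put $\tau:=\min\{c_0,1/(8\kappa)\}\,\epsilon/L$. Condition~\eqref{eq:sd} gives $r_n\ge c_3$. For an iteration with $\|G_n\|,\|G_{n+1}\|\ge\epsilon$, we record three facts.
\begin{enumerate}[label=(\roman*)]
\item By~\eqref{eq:B}, $r_{n+1}\le\kappa\big(c_3^{-1}+2(L/\epsilon)^2\big)r_n\le2^kr_n$ for a number $k$ with $1\le k\le C\ell$.
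\item If $t_n<\tau$ and $r_n\ge4\kappa$, then $\eta_n\le1/(8\kappa)$, so $r_{n+1}\le\kappa+r_n/4\le r_n/2$.
\item If $r_n<4\kappa$, then $\varsigma_n\ge c_3\epsilon/(4\kappa)$, so $f(U_n)-f(U_{n+1})\ge c\epsilon^2/L$ by~\eqref{eq:adm}.
\end{enumerate}
Choose
\[
\delta:=c\,\frac{\sigma^2\epsilon^4}{N^2p^4L^3\ell^2}
\]
with $c$ small enough for two conditions to hold: $\delta$ is smaller than the decrease in (iii), and the bound in Theorem~\ref{thm:key}(a) with $\gamma=\epsilon$ is at most $\varrho:=1/(4(k+1))$.

Call iteration $n$ \emph{productive} if it decreases $f$ by more than $\delta$. There are at most $\Delta/\delta$ productive iterations. Call it \emph{wasted} if it is not productive, $t_n\ge\tau$, and $\|G_n\|,\|G_{n+1}\|\ge\epsilon$. Given the past, $U_n$ and $D_n$ are fixed and $Z_n$ is uniform. Each iteration is therefore wasted with conditional probability at most $\varrho$.

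Let $W$ be the number of wasted iterations among the first $K$. Successive conditioning gives
\[
\mathbb E\,e^{W}\le(1+(e-1)\varrho)^K\le e^{2\varrho K}.
\]
By Markov's inequality, with probability at least $1-\zeta$,
\begin{equation}\label{eq:W}
W\le2\varrho K+\log(1/\zeta).
\end{equation}

Suppose that $T_\epsilon>K$. An iteration $n<K$ that is neither productive nor wasted has $t_n<\tau$, and it has $r_n\ge4\kappa$ by (iii). By (ii), it at least halves $r_n$. Using (i) for the other iterations, together with $r_0=1$, we obtain
\[
\log_2c_3\le\log_2r_K\le(k+1)(\Delta/\delta+W)-K.
\]
Combined with~\eqref{eq:W}, this implies
\[
K\le2(k+1)\big(\Delta/\delta+\log(1/\zeta)\big)+2\log_2(1/c_3).
\]
For the least integer $K$ violating this inequality, we conclude that $\PP(T_\epsilon>K)\le\zeta$. This proves~\eqref{eq:T4}.

For monotone steps, use Theorem~\ref{thm:key}(b) and $\delta:=c\,\sigma\epsilon^3/(NpL^2\ell)$ in the same argument.

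Finally, almost surely $T_\epsilon<\infty$ for every rational $\epsilon>0$, so $\inf_n\|G_n\|=0$. Since $G_n$ stays zero once it vanishes, $\liminf_n\|G_n\|=0$.
\end{proof}

\subsection{Convergence analysis for limited-memory methods}

Convergence proofs for strongly convex costs often use convexity only to bound the average curvature along recent steps. We now show that such arguments suffice for every $C^2$ cost once the retraction is randomized.

\begin{definition}[Type C algorithm]\label{def:C}
Iteration $n$ is \emph{$\mu$-convex} if $\psi_n'(t_n)-\psi_n'(0)\ge\mu t_n$. A method is of \emph{Type C with memory $m\ge1$} if there is a nonrandom function $\omega:(0,\infty)\to(0,1]$ such that
\[
-\ip{G_n}{D_n}\ge\omega(\mu)\|G_n\|\|D_n\|
\]
whenever the iterations $n-m,\dots,n-1$ are $\mu$-convex.
\end{definition}

\begin{example}[Type C algorithms]\label{ex:C}
\mbox{}
\begin{enumerate}[label=(\alph*)]
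\item \emph{L-BFGS.} Following~\cite{RW}, form the secant pair of the pullback $F_n:=f\circ R^{Z_n}_{U_n}$:
\[
s_n:=t_nD_n/\|D_n\|,\qquad y_n:=\nabla F_n(s_n)-\nabla F_n(0).
\]
Then $\ip{s_n}{y_n}=t_n(\psi_n'(t_n)-\psi_n'(0))>0$. Stored pairs are moved to the current tangent space by any linear isometries. Set $D_0=-G_0$ and $D_n=-H_nG_n$. The operator $H_n$ starts from $(\ip sy/\|y\|^2)I$, formed with the latest pair, and receives the BFGS update
\[
H\mapsto\Big(I-\frac{sy^*}{\ip sy}\Big)H\Big(I-\frac{ys^*}{\ip sy}\Big)+\frac{ss^*}{\ip sy}
\]
for each of the last $\min\{m,n\}$ pairs. No pair is skipped or damped.

The following estimates are standard~\cite{LN}. By Lemma~\ref{lem:basic}(b), a $\mu$-convex iteration has $\ip sy\ge\mu\|s\|^2$ and $\|y\|\le\Gamma\mu\|s\|$, where $\Gamma:=\max\{1,CL/\mu\}$. The initial scalar thus lies in $[1/(\Gamma^2\mu),1/\mu]$. An update replaces $\|H\|_2$ by at most $4\Gamma^2\|H\|_2+1/\mu$. It increases $\|H^{-1}\|_2$ by at most $\|y\|^2/\ip sy\le\Gamma^2\mu$. Hence
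\[
\|H_n\|_2\|H_n^{-1}\|_2\le(m+1)5^m\Gamma^{2m+2}.
\]
Since $\|G\|^2\|HG\|^2\le\|H\|_2\|H^{-1}\|_2\ip G{HG}^2$, L-BFGS is of Type C with $\omega(\mu)^{-2}=(m+1)5^m\Gamma^{2m+2}$.

\item \emph{CGM.} The methods in Example~\ref{ex:cgm} are of Type C with $m=1$, provided that for two-term PRP we also impose the upper bound in~\eqref{eq:two}. Indeed, a $\mu$-convex iteration has $q_n^{\rm HS}\ge\mu t_n\|D_n\|$. Also $q_n^{\rm LS}\ge q_n^{\rm HS}/2$, and $q_n^{\rm PRP}\ge q_n^{\rm LS}/2$ under~\eqref{eq:two}. By~\eqref{eq:VY}, we get $\|D_{n+1}\|\le C(1+L/\mu)^2\|G_{n+1}\|$. The claim now follows from~\eqref{eq:sd}.
\end{enumerate}
\end{example}

\begin{theorem}[Algorithm~\ref{alg} incorporating Type C algorithms]\label{thm:C}
Let $f$ be of class $C^2$, let $\sigma\in(0,1/2]$, and let Algorithm~\ref{alg} incorporate a Type C algorithm with memory $m$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\liminf_n\|G_n\|=0$.
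\item If the line search always returns monotone steps, or if $f$ has a thin stationary set, then $\lim_n\|G_n\|=0$ almost surely.
\item If $f$ is of class $C^3$ and $0<\epsilon\le L$, then L-BFGS satisfies
\[
T_\epsilon=O\big(\epsilon^{-2m-4}+\log(1/\zeta)\big)
\]
with probability at least $1-\zeta$. The implied constant depends on $f,N,p,m,\sigma,c_1$ and $c_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\epsilon\le L$ and put $\mu:=\sigma\epsilon/(4mNp)$. The vectors $X(0)$, $X'(0)$ and $X''(0)-2Z$ do not depend on $Z$. Therefore
\begin{equation}\label{eq:curv}
\psi''(0)=\psi''(0)\big|_{Z=0}+2\ip{\grad f(U)}Z.
\end{equation}
If $\|\grad f(U)\|\ge\epsilon$, Lemma~\ref{lem:layer} with $M=0$ gives
\begin{equation}\label{eq:flat}
\PP\big(|\psi''(0)|\le2\mu\big)\le\frac{Np\,\mu}{\sigma\epsilon}=\frac1{4m}.
\end{equation}

For $t\in[0,1]$, the value $\psi''(t)$ is a continuous function of $(t,U,D/\|D\|,Z)$ on a compact set. We can thus choose $0<\tau\le c_0\epsilon/L$ such that always $|\psi''(t)-\psi''(0)|\le\mu$ on $[0,\tau]$. By Lemma~\ref{lem:basic}(b), we may also require that a step $t<\tau$ changes the gradient by at most $\epsilon/m$.

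We claim that
\begin{equation}\label{eq:short}
t_n<\tau\ \text{ and }\ |\psi_n''(0)|>2\mu\quad\Longrightarrow\quad\text{iteration $n$ is $\mu$-convex}.
\end{equation}
Indeed, under these conditions either $\psi_n''>\mu$ throughout $[0,t_n]$, or $\psi_n''<-\mu$ throughout. The second case is impossible, since admissibility gives $\psi_n'(t_n)>\psi_n'(0)$.

Now choose $\delta>0$ so small that the bound in Theorem~\ref{thm:key}(a), with $\gamma=\epsilon$, is at most $1/(4m)$, and that $\delta<c\,\omega(\mu)^2\epsilon^2/L$. Define productive and wasted iterations as in the proof of Theorem~\ref{thm:B}. By~\eqref{eq:adm} and Definition~\ref{def:C}, for a suitable $c$ we have:
\begin{equation}\label{eq:prod}
\begin{gathered}
\text{an iteration with $\|G_n\|\ge\epsilon$ that follows}\\
\text{$m$ consecutive $\mu$-convex iterations is productive.}
\end{gathered}
\end{equation}

(a) Call iteration $n$ \emph{exceptional} if $\|G_n\|\ge\epsilon$ and it is either wasted or has $|\psi_n''(0)|\le2\mu$. By~\eqref{eq:flat} and the choice of $\delta$, this has conditional probability at most $1/(2m)$. Divide the iterations into blocks of length $m+1$. Call a block \emph{clean} if none of its first $m$ iterations is exceptional. Given the past, each block is clean with probability at least $1/2$.

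Suppose that $T_\epsilon>J(m+1)$, and consider a clean block among the first $J$. If none of its first $m$ iterations is productive, then all of them have $t_n<\tau$, and they are $\mu$-convex by~\eqref{eq:short}. The last iteration is then productive by~\eqref{eq:prod}. Thus every such block contains a productive iteration, and the number $S$ of clean blocks among the first $J$ is at most $\Delta/\delta$.

On the other hand, $\mathbb E\,e^{-S}\le((1+e^{-1})/2)^J\le e^{-J/3}$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP\big(T_\epsilon>J(m+1)\big)\le\exp(\Delta/\delta-J/3).
\end{equation}
Hence $T_\epsilon<\infty$ almost surely for every $\epsilon$, which proves (a).

(b) By Theorem~\ref{thm:key}(b) or (c), we may decrease $\delta$ so that the following holds: whenever $\|G_n\|\ge\epsilon$, the conditional probability of an unproductive step with $t_n\ge\tau$ is at most $1/(4m)$. No condition on $G_{n+1}$ is involved.

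Suppose that $\|G_n\|\ge2\epsilon$. With conditional probability at least $1/2$, no iteration $j\in\{n,\dots,n+m-1\}$ with $\|G_j\|\ge\epsilon$ has such a step or has $|\psi_j''(0)|\le2\mu$. Assume this, and assume that none of these $m$ iterations is productive. By induction, each of them has $t_j<\tau$, is $\mu$-convex, and leaves the gradient norm at least $\epsilon$. Iteration $n+m$ is then productive by~\eqref{eq:prod}.

Thus, whenever $\|G_n\|\ge2\epsilon$, one of the iterations $n,\dots,n+m$ is productive with conditional probability at least $1/2$. Apply L\'evy's conditional Borel--Cantelli lemma along successive such indices spaced at least $m+1$ apart. Almost surely, infinitely many such indices would give infinitely many productive iterations, which is impossible. Hence $\limsup_n\|G_n\|\le2\epsilon$ almost surely, and $\epsilon$ was arbitrary.

(c) For $f\in C^3$, the function $\psi''$ is uniformly Lipschitz, so both $\mu$ and $\tau$ can be taken proportional to $\epsilon$. The two conditions on $\delta$ are then of orders $\epsilon^4$ and $\epsilon^{2m+4}$, the latter by Example~\ref{ex:C}(a). The claim follows from~\eqref{eq:tail}.
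\end{proof}

\subsection{Comparison with other globalization strategies}

Earlier remedies act on the algorithm. Besides restarts and truncation, they include line searches that reject long unproductive steps~\cite{GL}, and cautious quasi-Newton updates~\cite{LF,HAG}. Chart-based strategies~\cite{Lez,KY,THYL} keep one parametrization for many iterations. In~\cite{KY} and in the chart-restarted BFGS method of~\cite{THYL}, the memory is cleared at each change of chart.

In Algorithm~\ref{alg}, the memory is never cleared and no long step is rejected. The perturbation has mean zero and uses no information about $f$. By~\eqref{eq:curv}, it changes the Hessian of the pullback at the origin by at most $2\sigma\|\grad f(U)\|$, which vanishes at stationary points.

Several ingredients have precedents. Powell~\cite{Powell77} observed that short steps make PRP forget its previous direction, and Property~$(*)$ in~\cite{GN} formalizes this. The viewpoint that small random perturbations remove worst-case behavior comes from smoothed analysis~\cite{ST}, although we perturb the retraction repeatedly and leave the input unchanged. Theorem~\ref{thm:key} is a quantitative transversality statement in the spirit of Yomdin's work on near-critical values~\cite{Yom}.

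\section{Nonconvergence without randomization}

The Euclidean proof for PRP+ and HS+ in~\cite{GN} shows that a nonconvergent run would travel almost straight for a long distance, which bounded iterates cannot do. On the Stiefel manifold, a run can instead follow a great circle forever. The construction below adapts the geometrically shrinking cycles of Powell~\cite{Powell84} to this situation.

\begin{theorem}\label{thm:counter}
Let $N\ge p+2$ and $c_1<3/38$. There exist $f\in C^\infty(\R^{N\times p})$ and a run with the retraction $R^{\rm Cay}$, common to all methods in Example~\ref{ex:cgm}, such that:
\begin{enumerate}[label=(\alph*)]
\item every $t_n$ is a strong Wolfe step with $\psi_n'(t_n)=0$;
\item $\beta_n>0$ and $\ip{G_n}{D_n}=-\|G_n\|^2$ for all $n$;
\item $\|G_n\|=1$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Keep the first $p-1$ columns equal to the first $p-1$ coordinate vectors. Let the last column be a unit vector $x$ in the span of the next three, which we identify with $\R^3$. The cost will be a function $h$ of these three entries of the last column. We record only the last columns of all matrices.

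For a direction $d\in\R^3$ orthogonal to $x$, with $u=d/\|d\|$, a step $t=2\tan(\alpha/2)$ in~\eqref{eq:cay} leads to the point $\cos\alpha\,x+\sin\alpha\,u$. The transported direction is
\begin{equation}\label{eq:V}
V=\|d\|\cos^2(\alpha/2)\,(-\sin\alpha\,x+\cos\alpha\,u).
\end{equation}

\emph{Step 1: the trajectory.} Define $M(s)\in\mathrm O(3)$ by its action on orthonormal frames:
\[
[x\ \ w\ \ g]\,M(s)=\Big[\tfrac12x+\tfrac{\sqrt3}2u\quad -\tfrac{\sqrt3}2x+\tfrac12u\quad -\sin s\,w-\cos s\,g\Big],
\]
where $u:=\cos s\,w-\sin s\,g$. The matrix $M_0:=M(0)$ rotates the first two coordinates by $\pi/3$ and reverses the third, so $M_0^6=I$. Put
\[
\Lambda(s):=\arctan\big(\tfrac43\tan(s/2)\big)=\tfrac23s+O(s^3).
\]
On a small complex disc around $0$ we have $|\Lambda(s)|\le\frac34|s|$. Writing $\Lambda^j$ for the $j$th iterate, it follows that
\[
M_0^{j+1}M(\Lambda^j(s))^\TT M_0^{-j}=I+O\big((3/4)^j|s|\big).
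\]
The product of these factors converges uniformly, so
\[
Q(s):=\lim_{k\to\infty}M_0^k\,M(\Lambda^{k-1}(s))^\TT\cdots M(\Lambda(s))^\TT M(s)^\TT
\]
is analytic near $0$. It is orthogonal for real $s$, and it satisfies
\begin{equation}\label{eq:Q}
Q(0)=I,\qquad Q(s)M(s)=M_0Q(\Lambda(s)).
\end{equation}
Take a small $s_1>0$. For $n\ge1$, put
\[
s_{n+1}:=\Lambda(s_n),\qquad [x_n\ \ w_n\ \ g_n]:=M_0^nQ(s_n).
\]
By~\eqref{eq:Q}, the $(n+1)$st frame is the $n$th frame multiplied by $M(s_n)$. Hence $x_{n+1}$ is reached from $x_n$ in the direction $u_n:=\cos s_n\,w_n-\sin s_n\,g_n$, with $\alpha=\pi/3$ and $t_n=2/\sqrt3$. The unit tangent on arrival is $w_{n+1}$.

For the initial step, put $r:=\cos^2(\pi/12)\tan s_1$ and
\[
x_0:=\tfrac{\sqrt3}2x_1-\tfrac12w_1,\qquad u_0:=\tfrac12x_1+\tfrac{\sqrt3}2w_1,\qquad g_0:=-ru_0.
\]
Then $x_1$ is reached from $x_0$ in the direction $u_0$ with $\alpha=\pi/6$, and the unit tangent on arrival is $w_1$.

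\emph{Step 2: the cost.} Write $Q(s)=[x(s)\ w(s)\ g(s)]$. Let $z$ and $y$ be the third coordinates of $x'(0)$ and $w'(0)$. Differentiating the third row of~\eqref{eq:Q} at $0$ gives
\[
\tfrac12z+\tfrac{\sqrt3}2(y-1)=-\tfrac23z,\qquad -\tfrac{\sqrt3}2z+\tfrac12(y-1)=-\tfrac23y.
\]
Therefore $z=3\sqrt3/19\ne0$. For $\xi\in\R^3$ near $x(0)$, there is thus a unique small $s=s(\xi)$, smooth in $\xi$, such that $x(s)$ and $\xi$ have the same third coordinate. Define
\[
v(s):=\int_0^s\ip{g(\rho)}{x'(\rho)}\,d\rho,\qquad h_0(\xi):=v(s)+\ip{g(s)}{\xi-x(s)}\quad\text{with }s=s(\xi).
\]
Then $h_0(x(s))=v(s)=zs+O(s^2)$ and $\nabla h_0(x(s))=g(s)$.

The six points $M_0^jx(0)$ form a regular hexagon. Set $h:=h_0\circ M_0^{-j}$ on small, separated neighborhoods of them. If $s_1$ is small, these neighborhoods contain all $x_n$ with $n\ge1$. The point $x_0$ stays away from them, since it lies near the midpoint of an arc between two vertices. Using cutoff functions, extend $h$ to a $C^\infty$ function on $\R^3$ with $h(x_0)=v(s_1)+1$ and $\nabla h(x_0)=g_0$.

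Then $h(x_n)=v(s_n)$ for $n\ge1$, and $\nabla h(x_n)=g_n$ for $n\ge0$. Each $g_n$ is orthogonal to all columns of $U_n$, so it represents the Riemannian gradient. This gives (c).

\emph{Step 3: the run.} Since $g_{n+1}\perp w_{n+1}$, every step has $\psi_n'(t_n)=0$. Consequently $\ip{G_n}{D_n}=-\|G_n\|^2$, and the HZ and three-term corrections vanish. All formulas then give
\[
\beta_n=\big(\|g_{n+1}\|^2-\ip{g_{n+1}}{g_n}\big)/\|g_n\|^2.
\]
Thus $\beta_0=r^{-2}$, and $\beta_n=1+\cos s_n$ for $n\ge1$. These values are positive, so truncation is inactive.

It remains to check that the recursion produces the directions $u_n$, and that the Armijo condition holds. By~\eqref{eq:V} and the choice of $r$, the direction $d_0=-g_0$ leads to $d_1=-g_1+\cot s_1\,w_1=u_1/\sin s_1$. If $d_n=u_n/\sin s_n$, then~\eqref{eq:V} and the definition of $\Lambda$ give
\[
d_{n+1}=-g_{n+1}+\frac34\cdot\frac{1+\cos s_n}{\sin s_n}\,w_{n+1}
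=-g_{n+1}+\cot s_{n+1}\,w_{n+1}=\frac{u_{n+1}}{\sin s_{n+1}}.
\]
The first step decreases the cost by $1$, so it satisfies the Armijo condition. For $n\ge1$ we have $\varsigma_n=\sin s_n$, and
\[
\frac{h(x_n)-h(x_{n+1})}{t_n\varsigma_n}=\frac z3\cdot\frac{\sqrt3}2+O(s_n)=\frac3{38}+O(s_n).
\]
This exceeds $c_1$ for all $n\ge1$ once $s_1$ is small enough.
\end{proof}

The bound $c_1<3/38$ includes the customary value $10^{-4}$ and the value $2^{-13}$ used in~\cite{KY}. Theorem~\ref{thm:counter} concerns general strong Wolfe steps, and makes no claim about monotone steps or about L-BFGS.

\section{Conclusion}

With the Cayley retraction, strong Wolfe steps and sufficient descent do not ensure convergence of the PRP, HS, LS and HZ methods, even after truncation. An arbitrarily small random perturbation of the retraction makes all of them converge almost surely for costs with a Lipschitz gradient, with a polynomial iteration bound. For $C^2$ costs, it also makes L-BFGS converge almost surely without skipping any update.

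Our argument needs a method to recover from an occasional bad step, and we have not established this for full-memory BFGS, which can fail deterministically in Euclidean space~\cite{Dai}. That case remains open, as does the sharpness of our iteration bounds.

\appendix
\section{Derivative bounds for the randomized Cayley retraction}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The singular values of $X\in\mathcal T$ lie in $[1/2,3/2]$, and
\[
\Pi(X)=\frac2\pi\int_0^\infty X(X^\TT X+s^2I)^{-1}\,ds.
\]
For $1\le j\le3$, the $j$th derivative of the integrand in the directions $E_1,\dots,E_j$ is a sum of boundedly many products. Each product contains every $E_i$ (or its transpose) once, and at least one resolvent. Bound $E_1$ in the Frobenius norm and the other factors in the spectral norm. This gives the integrable bound $C(1/4+s^2)^{-1}\prod_i\|E_i\|$. Hence $\|\mathrm D^j\Pi\|\le C$ on $\mathcal T$.

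The upper bound and the Lipschitz bound for $\nabla\bar f$ now follow from
\[
\nabla\bar f(X)=\mathrm D\Pi(X)^*[\nabla f(\Pi(X))].
\]
On $\St(p,N)$ we have $\mathrm D\Pi(U)=P_U$, so $\nabla\bar f=\grad f$ there.

For the lower bound, write $X=UH$ with $U=\Pi(X)$ and $H=(X^\TT X)^{1/2}$, and put $G=\grad f(U)$. We have $\bar f(U'H)=f(U')$ for every $U'\in\St(p,N)$. Differentiating at $U'=U$ along $G$ gives
\[
\|G\|^2=\ip{\nabla\bar f(X)}{GH}\le\tfrac32\|\nabla\bar f(X)\|\|G\|.
\]

(b) For skew-symmetric $A$ we have $\|(I-A)^{-1}\|_2\le1$. The linear map $D\mapsto A_U(D)$ has norm at most $1$. By~\eqref{eq:cay}, $\|\mathrm D^jR_U^{\rm Cay}\|\le2\,j!$ for $j\ge1$. The first three derivatives of $\chi(\|D\|)=1-(1+\|D\|^2)^{-1}$ are also bounded by absolute constants. All claims now follow from (a), the chain rule and $\|\grad f\|\le L$.

(c) Let $A=A_U(D/\|D\|)$. For $j=1,2$,
\[
t^jX^{(j)}(t)=2\,j!\,(tA)^j(I-tA)^{-j-1}U+t^j\chi^{(j)}(t)Z.
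\]
The matrix $A$ is normal with purely imaginary eigenvalues. The nonzero singular values of $(tA)^j(I-tA)^{-j-1}$ are therefore
\[
\frac{(t\lambda)^j}{(1+t^2\lambda^2)^{(j+1)/2}}\le a_\lambda(t),
\]
where $\lambda$ runs over the nonzero singular values of $A$. The Frobenius norm is at most their sum. Finally, $|t^j\chi^{(j)}(t)|\le6t^2/(1+t^2)^2\le6a_1(t)$.
\end{proof}

\end{document}
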